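# A Short Proof That Generalized Reweighting Does Not Improve Over ERM

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighting the training samples is a standard response to distribution shift. Zhai, Dan, Kolter and Ravikumar proved that, for a wide neural network with the squared loss, reweighting leads to almost the same predictor as empirical risk minimization (ERM): at width $m$ the final outputs differ by $O(m^{-1/4})$. Their proof compares the network with its linearization throughout training. We give a short, self-contained proof that needs neither this comparison nor a Lipschitz estimate for the Jacobian. It follows one quantity that is almost conserved under every choice of weights. The argument improves the bound to $O(1/m)$, weakens the assumptions on the weights and the activation, and allows a learning rate that does not depend on the weights.

## 1 Introduction

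A model trained by ERM can perform poorly when the test distribution differs from the training distribution. Importance weighting (Shimodaira, 2000) and group distributionally robust optimization (Group DRO; Sagawa et al., 2020) address this by changing the weight of each sample in the loss. For overparameterized models, experiments show that the benefit tends to disappear with long training (Byrd & Lipton, 2019; Sagawa et al., 2020).

Zhai et al. (2023) explained this for a class of algorithms that they named *generalized reweighting* (GRW). Their main result, Theorem 4 of their paper, says that GRW and ERM train a wide network to nearly the same function. They first prove convergence for linear models. They then show that the Jacobian of the network is locally Lipschitz, and prove convergence again for the network. Finally they bound the distance between the two trajectories, first on the training set and then at a test point.

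**Main contributions.** We prove their theorem from three observations.

1. For a linear model, the output minus the kernel interpolant of the residuals is constant in time, whatever the weights are.
2. A step of the network differs from a step of a linear model by $O(1/m)$ times the size of the step. Only the forward pass is needed to see this, by a decomposition taken from Nguyen (2021).
3. The step sizes have a bounded sum, because all positive weight vectors contract the same norm.

So the quantity in the first observation drifts by $O(1/m)$ in total, and the theorem follows. The complete proof is in Appendices B.1 and B.2. The only result it quotes is the standard bound on the norm of a Gaussian matrix. Section 4.3, which the main proof does not use, makes the constants independent of the weights.

## 2 Preliminaries

Fix samples $(x_i,y_i)\in\mathbb R^d\times\mathbb R$ for $i=1,\dots,n$, and let $Y=(y_i)_{i}$. All training and test inputs lie in the unit ball. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. For a scalar function $g$, let $g(X)=(g(x_i))_i\in\mathbb R^n$. The model at time $t$ is $f_t=f(\cdot\,;\theta_t)$, and its residual vector is $r_t=f_t(X)-Y$.

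## 3 Generalized Reweighting (GRW)

At time $t$, a GRW algorithm chooses weights $q_i^{(t)}\ge0$ with sum $1$ and takes a gradient step on the weighted squared loss:

$$
\theta_{t+1}=\theta_t-\eta\sum_{i=1}^n q_i^{(t)}\,r_{t,i}\,\nabla_\theta f(x_i;\theta_t).\tag{1}
$$

ERM is the case $q_i^{(t)}=1/n$. Let $Q_t=\operatorname{diag}(q_1^{(t)},\dots,q_n^{(t)})$. We measure the size of step $t$ by

$$
s_t=\eta\|Q_tr_t\|_1=\eta\sum_i q_i^{(t)}|r_{t,i}|.
$$

## 4 Theoretical Results for Regression

### 4.1 Linear Models

Consider first $f(x)=\langle a,\phi(x)\rangle$ with fixed features $\phi$. Put

$$
k(x)=\big(\langle\phi(x_i),\phi(x)\rangle\big)_i,\qquad K=\big(\langle\phi(x_i),\phi(x_j)\rangle\big)_{i,j},\tag{2}
$$

and suppose that $K$ is invertible. The update (1) changes $f_t(x)$ by $-\eta k(x)^\top Q_tr_t$, and it changes $r_t$ by $-\eta KQ_tr_t$. Therefore

$$
g_t(x)=f_t(x)-k(x)^\top K^{-1}r_t\tag{3}
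$$

does not depend on $t$. If $r_t\to0$, then $f_t\to g_0$, and $g_0$ does not involve the weights.

To apply this to a network, we need a bound on $\sum_ts_t$ that tolerates errors in the dynamics.

**Assumption 1.** There are $\rho>0$ and an integer $T\ge0$ such that $q_i^{(t)}\ge\rho$ for all $i$ and all $t\ge T$.

Zhai et al. assume that the weights converge to positive limits. This implies Assumption 1, with $\rho$ equal to half the smallest limit.

**Lemma 1.** *Let $K$ be symmetric with eigenvalues in $[\lambda,\Lambda]$, where $\lambda>0$. Let $0<\eta\le1/\Lambda$, and let Assumption 1 hold. There is a constant $B=B(\lambda,\Lambda,\rho,T)$ such that any vectors satisfying*

$$
r_{j+1}=(I-\eta KQ_j)r_j+e_j\qquad(j\ge0)\tag{4}
$$

*also satisfy, for every $t\ge0$,*

$$
\sum_{j\le t}\eta\|Q_jr_j\|_1\le B\Big(\|r_0\|+\sum_{j<t}\|e_j\|\Big).\tag{5}
$$

The idea is to measure residuals by $\|K^{-1/2}r\|$. This norm works for all weights at once, so the weights need not converge.

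### 4.2 Wide Neural Networks

We use the network of Zhai et al. It has $L\ge1$ hidden layers of widths $d_1=\dots=d_L=m$. With $d_0=d$ and $x^0=x$, it is given by

$$
h^{l+1}=\frac{W^lx^l}{\sqrt{d_l}}+\beta b^l\quad(0\le l\le L),\qquad x^l=\sigma(h^l)\quad(1\le l\le L),\qquad f(x)=h^{L+1}\in\mathbb R.
$$

Initially $W^L=0$, and all other parameters are independent standard Gaussians. All layers are trained.

**Assumption 2.** The activation $\sigma$ is differentiable and Lipschitz.

Zhai et al. require in addition that $\sigma'$ be Lipschitz. Their limiting kernel Gram matrix $\Theta$ is obtained from $(x_i^\top x_j/d+\beta^2)_{i,j}$ by applying $L$ times the map

$$
F(\Sigma)=\mathbb E_{\zeta\sim\mathcal N(0,\Sigma)}\big[\sigma(\zeta)\sigma(\zeta)^\top\big]+\beta^2\mathbf 1\mathbf 1^\top .
$$

Let $\lambda^{\min}$ and $\lambda^{\max}$ be the extreme eigenvalues of $\Theta$.

Split $\theta$ into the output parameters $a=(W^L,b^L)$ and the vector $w$ of all other parameters. Then

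$$
f(x;\theta)=\langle a,\phi(x;w)\rangle,\qquad\phi(x;w)=\big(x^L/\sqrt m,\ \beta\big).
$$

From now on, $k$ and $K$ are defined by (2) using the initial features $\phi(\cdot\,;w_0)$. Since $W^L=0$ initially, the initial gradient of $f$ with respect to $w$ vanishes. So this kernel is also the initial neural tangent kernel.

**Lemma 2.** *Let Assumption 2 hold and let $\lambda^{\min}>0$. With probability tending to $1$ as $m\to\infty$, the initialization satisfies:*

*(a) $\|W^l\|\le3\sqrt m$ and $\|b^l\|\le3\sqrt m$ for $0\le l<L$;*

*(b) the eigenvalues of $K$ lie in $[\lambda^{\min}/2,\ 2\lambda^{\max}]$.*

The next lemma is deterministic. It bounds the amount by which a step of the network departs from the linear rule, namely

$$
\varepsilon_t(x)=f_{t+1}(x)-f_t(x)+\eta\,k(x)^\top Q_tr_t.\tag{6}
$$

**Lemma 3.** *Let Assumption 2 hold and let $R,S\ge0$. There is a constant $C=C(R,S,L,\sigma,\beta)$ with the following property. Suppose that $m\ge C$, and that the initialization satisfies (a) and $|b^L|\le R$. Then for every $\|x\|\le1$ we have $\|k(x)\|_\infty\le C$, and*

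$$
|\varepsilon_t(x)|\le\frac{C}{m}\,s_t\qquad\text{whenever }s_0+\dots+s_t\le S.
$$

The reason is that $\phi$ is $O(m^{-1/2})$-Lipschitz in $w$. This factor enters once when the gradient moves $w$, and again when $w$ moves the features.

**Theorem 4.** *Let Assumption 2 hold, let $\lambda^{\min}>0$, and let $0<\eta\le1/(2\lambda^{\max})$. Fix $\rho$, $T$ and $\delta>0$. There are constants $D$ and $C'$ such that, for every $m\ge D$, the following holds with probability at least $1-\delta$ over the initialization. For every weight sequence satisfying Assumption 1 with $\rho$ and $T$, the GRW and ERM networks trained from this initialization satisfy*

$$
\limsup_{t\to\infty}\ \sup_{\|x\|\le1}\big|f_t(x)-f_t^{\mathrm{ERM}}(x)\big|\le\frac{C'}{m}.\tag{7}
$$

This contains Theorem 4 of Zhai et al. Their hypothesis that the initial gradients are linearly independent is not needed, since it follows from Lemma 2(b).

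Their approximation theorem (their Lemma 5) now comes out as a consequence. Let $f^{\mathrm{lin}}_t$ be the linearization of the network at $\theta_0$, trained with the same weights as $f_t$.

**Corollary 5.** *In Theorem 4, one may also require that $|f_t(x)-f_t^{\mathrm{lin}}(x)|\le C'/m$ for all $t\ge0$ and all $\|x\|\le1$.*

### 4.3 Wide Neural Networks, with Adaptive Weights

In Theorem 4, as in the original proof, the time at which the weights settle is fixed before the width is chosen. For an algorithm such as Group DRO, this time and the limiting weights may depend on the width and the initialization. Replacing Lemma 1 by the following lemma covers this case too.

**Lemma 6.** *Lemma 1 holds without Assumption 1, with $B=\sqrt{\Gamma^n/\lambda}$ and $\Gamma=1+(\Lambda+1)/\lambda$.*

**Theorem 7.** *In Theorem 4, the constants $D$ and $C'$ can be chosen independently of the weights. With probability at least $1-\delta$, the bound (7) then holds simultaneously for all weight sequences such that $\sum_tq_i^{(t)}=\infty$ for every $i$.*

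This includes every run whose weights converge to positive limits, however slowly. It also includes minibatch training in any order that visits each sample infinitely often.

## 5 Discussion

### 5.1 What Has Been Simplified

| Step in Zhai et al. (2023) | Replacement |
|---|---|
| Lipschitz bound on the Jacobian, by forward and backward recursions | Two forward inequalities |
| Perturbation of $Q_t$ around its limit | One norm for all weights |
| Separate convergence proofs for the linear model and the network | Lemma 1 and an induction on $\sum_j s_j$ |
| Comparison of two trajectories on training and test points, each in two phases | Telescoping (3) |

### 5.2 Limitations

Like the original theorem, our results concern a zero-initialized output matrix, a fixed training set, and training without early stopping. The constants may grow exponentially with the depth, and those of Theorem 7 also with $n$. We do not revisit the results of Zhai et al. on regularization or classification.

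## 6 Conclusion

The sample weights cancel from the evolution of (3), up to an error of $O(1/m)$ per unit of step size. The total step size is bounded. Hence GRW and ERM both end within $O(1/m)$ of the same kernel interpolant.

## Appendix A: Related Work

**Wide networks.** The linearization approach goes back to Jacot et al. (2018), Lee et al. (2019) and Chizat et al. (2019). Liu et al. (2020) derive near-linearity from a Hessian bound. Kernel variation of order $1/m$, up to logarithms, appears in Huang & Yau (2020) for smooth activations and the unweighted loss. Keeping the iterates near the initialization by an induction on the path length is standard (Du et al., 2019; Oymak & Soltanolkotabi, 2019). Lemma 2 is also standard (see Daniely et al., 2016). We prove it because we need all widths to grow together.

**Comparison with Nguyen (2021).** This is the closest work in technique. Nguyen avoids Jacobian estimates by tracking the last hidden layer, and the decomposition (9) below is the one used there. That paper proves convergence of the unweighted training loss. We apply the decomposition at test points and with changing weights, and use (3) to identify the limit. Earlier, Daniely (2017) analyzed networks with a zero-initialized output layer through their initial features.

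**Implicit bias and projection methods.** The conservation of (3) is the function-space form of the fact that linear gradient descent moves within the span of the data (Gunasekar et al., 2018; Zhai et al., 2023). For a linear model, $\|K^{-1/2}r\|$ is the distance to the set of interpolating parameters, which is the classical potential for Kaczmarz-type methods.

Lemma 6 is a weighted and perturbed relative of the summability theorem of Güntürk & Thao (2019). The boundedness statement in its proof is a version of a theorem of Meshulam (1996); see also Bauschke & Tung (2025) and Reem & Censor (2026). We prove the version we need directly.

## Appendix B: Proofs

### B.1 Proofs for Subsection 4.1

**Proof of Lemma 1.** The matrix

$$
K^{-1/2}(I-\eta KQ_j)K^{1/2}=I-\eta K^{1/2}Q_jK^{1/2}
$$

is symmetric. Its eigenvalues lie in $[0,1]$ for all $j$, and in $[0,1-\eta\lambda\rho]$ for $j\ge T$. So a product of any $p$ consecutive matrices $I-\eta KQ_j$ has norm at most

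$$
c_p=\sqrt{\Lambda/\lambda}\,(1-\eta\lambda\rho)^{\max(p-T,\,0)}.
$$

Unrolling (4) gives

$$
\|Q_jr_j\|_1\le\|r_j\|\le c_j\|r_0\|+\sum_{p<j}c_{j-1-p}\|e_p\|.
$$

Summing over $j\le t$ proves (5), because

$$
\eta\sum_{p\ge0}c_p\le B:=\sqrt{\frac\Lambda\lambda}\Big(\frac T\Lambda+\frac1{\lambda\rho}\Big).\qquad\blacksquare
$$

### B.2 Proofs for Subsection 4.2

Write $z^l=x^l/\sqrt{d_l}$. Then $\|z^0\|\le1$, $\phi=(z^L,\beta)$, and

$$
z^{l+1}=\sigma(W^lz^l+\beta b^l)/\sqrt m\qquad(0\le l<L).
$$

**Proof of Lemma 2.** A $p\times p'$ matrix of independent standard Gaussians has norm at most $\sqrt p+\sqrt{p'}+u$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2010, Corollary 5.35). For $m\ge d$, taking $u=\sqrt m$ and a union bound gives (a).

For (b), let $G^l=(\langle z^l(x_i),z^l(x_j)\rangle+\beta^2)_{i,j}$ at initialization, so that $G^L=K$. Conditionally on $z^l(x_1),\dots,z^l(x_n)$, the $m$ rows of $(h^{l+1}(x_1),\dots,h^{l+1}(x_n))$ are independent with law $\mathcal N(0,G^l)$. Thus $G^{l+1}$ is an average of $m$ conditionally independent matrices with mean $F(G^l)$. Since $\sigma$ grows at most linearly, each entry of $G^{l+1}$ has conditional variance $O((1+\|G^l\|^2)/m)$.

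The map $F$ is continuous on positive semidefinite matrices. To see this, write $\zeta=\Sigma^{1/2}\xi$ with $\xi$ standard Gaussian and use dominated convergence. Hence, if $G^l$ tends in probability to a constant matrix $\Sigma$, the conditional Chebyshev inequality gives $G^{l+1}\to F(\Sigma)$ in probability. By induction $K\to\Theta$ in probability, which implies (b). $\blacksquare$

**Proof of Lemma 3.** Let $\kappa$ be a Lipschitz constant of $\sigma$, and let $U=\{w:\|w-w_0\|<\sqrt m\}$. On $U$ we have $\|W^l\|,\|b^l\|\le4\sqrt m$ for $l<L$. So for $w,\tilde w\in U$ and a common input $x$,

$$
\begin{aligned}
\|z^{l+1}\|&\le|\sigma(0)|+4\kappa\big(\|z^l\|+|\beta|\big),\\
\|z^{l+1}-\tilde z^{l+1}\|&\le4\kappa\|z^l-\tilde z^l\|+\kappa\big(\|z^l\|+|\beta|\big)\frac{\|w-\tilde w\|}{\sqrt m}.
\end{aligned}
$$

By induction on $l$, there is $M=M(L,\sigma,\beta)\ge1$ such that

$$
\|\phi(x;w)\|\le M,\qquad\|\phi(x;w)-\phi(x;\tilde w)\|\le\frac{M}{\sqrt m}\|w-\tilde w\|.\tag{8}
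$$

In particular, $\|\nabla_af\|\le M$ and $\|\nabla_wf\|\le M\|a\|/\sqrt m$ when $w\in U$.

Put $A=1+R+MS$ and $C=3A^2M^2$. Then $\|k(x)\|_\infty\le M^2\le C$ and $AMS<C\le m$.

Suppose that $s_0+\dots+s_t\le S$. Whenever $\|a_j\|\le A$ and $w_j\in U$, the update (1) gives

$$
\|a_{j+1}-a_j\|\le Ms_j,\qquad\|w_{j+1}-w_j\|\le AMs_j/\sqrt m.
$$

We have $\|a_0\|\le R$ and $AMS/\sqrt m<\sqrt m$. So summing these bounds shows inductively that $\|a_j\|\le A$ and $w_j\in U$ for all $j\le t+1$. Writing $\phi_j=\phi(\cdot\,;w_j)$, we get from (8) that

$$
\|\phi_{t+1}(x)-\phi_t(x)\|\le AM^2s_t/m,\qquad\|\phi_t(x)-\phi_0(x)\|\le AM^2S/m.
$$

Now decompose

$$
f_{t+1}(x)-f_t(x)=\langle a_{t+1}-a_t,\phi_t(x)\rangle+\langle a_{t+1},\phi_{t+1}(x)-\phi_t(x)\rangle.\tag{9}
$$

The second term has absolute value at most $A^2M^2s_t/m$. The first equals $-\eta\sum_iq_i^{(t)}r_{t,i}\langle\phi_t(x_i),\phi_t(x)\rangle$, and each inner product is within $2AM^3S/m$ of $k(x)_i$. Hence

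$$
|\varepsilon_t(x)|\le(A^2M^2+2AM^3S)\,s_t/m\le Cs_t/m.\qquad\blacksquare
$$

**Proof of Theorem 4.** Take $B$ from Lemma 1 with $\lambda=\lambda^{\min}/2$ and $\Lambda=2\lambda^{\max}$. Choose $R$ so that the initial bias satisfies $|b^L|\le R$ with probability at least $1-\delta/2$. Put

$$
S=2B\big(\sqrt n\,|\beta|R+\|Y\|\big),
$$

and take $C$ from Lemma 3. Choose $D\ge\max(C,\,2\sqrt nBC)$ so that, for $m\ge D$, the conclusions of Lemma 2 hold with probability at least $1-\delta/2$. Fix an initialization in both events. Since $f_0\equiv\beta b^L$, we have $B\|r_0\|\le S/2$.

*The total step size is at most $S$.* By (6), the residuals satisfy (4) with $e_j=\varepsilon_j(X)$. Suppose that $\sum_{j<t}s_j\le S$, as is the case for $t=0$. Lemma 3 gives $\|e_j\|\le\sqrt nCs_j/m$ for $j<t$, and Lemma 1 then gives

$$
\sum_{j\le t}s_j\le\frac S2+\frac{\sqrt nBC}{m}\,S\le S.
$$

By induction $\sum_{t\ge0}s_t\le S$. Since $s_t\ge\eta\rho\|r_t\|_1$ for $t\ge T$, it follows that $r_t\to0$.

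*The quantity (3) barely moves.* By (4) and (6), the terms containing $Q_t$ cancel in $g_{t+1}-g_t$. Lemma 3 therefore gives

$$
|g_{t+1}(x)-g_t(x)|=\big|\varepsilon_t(x)-k(x)^\top K^{-1}e_t\big|\le\Big(1+\frac{nC}\lambda\Big)\frac{Cs_t}{m}.
$$

Summing over $t$ and using $r_t\to0$, we obtain

$$
\limsup_{t\to\infty}\ \sup_{\|x\|\le1}|f_t(x)-g_0(x)|\le\Big(1+\frac{nC}\lambda\Big)\frac{CS}{m}.
$$

The function $g_0$ does not depend on the weights. Assumption 1 forces $\rho\le1/n$, so ERM also satisfies it and obeys the same bound. The triangle inequality gives (7) with $C'=2(1+nC/\lambda)CS$. $\blacksquare$

**Proof of Corollary 5.** The linearized network follows the linear rule of Section 4.1. So $\Delta_j=f_j(X)-f_j^{\mathrm{lin}}(X)$ satisfies (4), with the same errors $e_j$ and with $\Delta_0=0$. By (6) and Lemmas 1 and 3,

$$
|f_t(x)-f_t^{\mathrm{lin}}(x)|\le\sum_{j<t}\Big(|\varepsilon_j(x)|+C\eta\|Q_j\Delta_j\|_1\Big)\le(1+\sqrt nBC)\frac{CS}{m}.
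$$

Enlarge $C'$ if necessary. $\blacksquare$

### B.3 Proofs for Subsection 4.3

**Proof of Lemma 6.** We construct a convex potential for the transposed recursion and then use duality.

Give $\mathbb R^n$ the inner product $u^\top Kv$, with norm $\|\cdot\|_K$, and let $u_1,\dots,u_n$ be the standard basis. For $J\subseteq\{1,\dots,n\}$, let $P_J$ be the orthogonal projection, in this inner product, onto the span of $\{u_i:i\in J\}$. Put

$$
\pi_J(v)=\|P_Jv\|_K^2=(Kv)_J^\top (K_{JJ})^{-1}(Kv)_J,
$$

with $\pi_\emptyset=0$. This number lies between $\|(Kv)_J\|^2/\Lambda$ and $\|(Kv)_J\|^2/\lambda$. Define

$$
N_J(v)=\Gamma^{|J|}+\|v-P_Jv\|_K^2=\Gamma^{|J|}+\|v\|_K^2-\pi_J(v),\qquad N=\max_JN_J.
$$

Then $N$ is convex, $N(0)=\Gamma^n$, and $N(v)\ge\lambda\|v\|^2$.

*Claim: if $|(Kv)_i|\le1$, then $v$ minimizes $N$ on the line $v+\mathbb Ru_i$.*

Let $J$ attain the maximum at $v$. Comparison with $N_\emptyset(v)$ gives $\pi_J(v)\le\Gamma^{|J|}$. If $i\notin J$, then

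$$
\pi_{J\cup\{i\}}(v)\le\frac{\Lambda\Gamma^{|J|}+1}{\lambda}\le\Gamma^{|J|+1}-\Gamma^{|J|},
$$

so $J\cup\{i\}$ also attains the maximum. We may therefore assume $i\in J$. Then $N_J$ is constant on the line, equals $N$ at $v$, and is at most $N$ everywhere. This proves the claim.

Now take any $v\in\mathbb R^n$ and $\xi\in[-1,1]^n$. The point $v^i=v-(Kv-\xi)_i\,u_i/K_{ii}$ satisfies $(Kv^i)_i=\xi_i$, so $N(v^i)\le N(v)$ by the claim. Since $\eta K_{ii}\le1$, the point

$$
v-\eta Q_j(Kv-\xi)=v+\sum_i\eta q_i^{(j)}K_{ii}\,(v^i-v)
$$

is a convex combination of $v,v^1,\dots,v^n$. So a step of this form does not increase $N$.

Fix $t$. Set $v_{t+1}=0$ and, for $j=t,\dots,0$, set

$$
v_j=v_{j+1}-\eta Q_j\big(Kv_{j+1}-\operatorname{sign}(r_j)\big).
$$

Then $N(v_j)\le\Gamma^n$, so $\|v_j\|\le B$. By (4),

$$
v_j^\top r_j=v_{j+1}^\top(r_{j+1}-e_j)+\eta\|Q_jr_j\|_1 .
$$

Summing over $j\le t$ gives

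$$
\sum_{j\le t}\eta\|Q_jr_j\|_1=v_0^\top r_0+\sum_{j<t}v_{j+1}^\top e_j,
$$

and (5) follows from the Cauchy–Schwarz inequality. $\blacksquare$

**Proof of Theorem 7.** Repeat the proof of Theorem 4 with $B$ from Lemma 6. The constants and the event no longer depend on the weights. Apart from Lemma 1, that proof needed Assumption 1 only to show that $r_t\to0$.

To recover this, note that $\|r_{t+1}-r_t\|\le(\Lambda+\sqrt nC/m)\,s_t$ is summable, so $r_t$ converges. For each $i$ we have $\sum_tq_i^{(t)}|r_{t,i}|\le S/\eta$, while $\sum_tq_i^{(t)}=\infty$. So every coordinate of the limit is zero. The ERM weights also have divergent sums, and (7) follows as before. $\blacksquare$
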